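\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Kbar}{\overline{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{The Cost of a Deterministic Clarke Subgradient\\ of a Neural Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
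A randomized algorithm of Kakade and Lee computes a Clarke subgradient of a $\ReLU$ program at a constant multiple of the cost of evaluating it. Whether a deterministic algorithm can do the same has been an open question. Tight lower bounds are proved for this problem. Networks with $n$ inputs and size $n^{2+o(1)}$ are constructed on which computing any Clarke subgradient takes $\Omega(n^\omega)$ operations on real numbers, where $\omega$ is the exponent of matrix multiplication. For $\ReLU$ networks, the bound applies to all algebraic algorithms whose intermediate results have subexponential degree. For networks with $\ell_p$ pooling and irrational $p$, it applies without restriction, even if arbitrary binary analytic operations have unit cost. In these models, there is therefore no deterministic cheap subgradient principle unless $\omega=2$. When a linear layer is accessed through forward and backward products, exactly $n$ products are shown to be necessary, even for constant accuracy, whereas two suffice with randomization.
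\end{abstract}

\noindent\textbf{Keywords:} automatic differentiation, neural network, Clarke subdifferential, derandomization, matrix multiplication

\noindent\textbf{MSC classes:} 68Q17, 49J52, 68T07, 14P10

\section{Introduction}
\label{sec:intro}

A derivative is called cheap if it can be computed at a constant multiple of the cost of the function, whatever the number of variables. Gradients of smooth programs are cheap~\cite{BS83}, and the training of large models depends on this fact. Neural networks, however, are usually not smooth. At points where a $\ReLU$ unit switches, backpropagation may return a vector which is not a generalized gradient in the sense of Clarke~\cite{Clarke}. For instance, with the convention $\ReLU'(0)=0$, it assigns the derivative $0$ to the identity function $\ReLU(x)-\ReLU(-x)$ at the origin~\cite{KL18}.

The general methods that repair this defect are of two kinds:
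\begin{enumerate}[label=(\arabic*)]
\item \textbf{Deterministic} methods, whose overhead is proportional to the number of variables, e.g., \cite{Nesterov05,KB13,KB15};
\item the \textbf{randomized} method of Kakade and Lee~\cite{KL18}, which has constant overhead and is correct with probability one.
\end{enumerate}

Bolte et al.~\cite[Section~5.2]{BBPP23}, referring to Khan~\cite{Khan18}, list the reduction of the overhead of the deterministic methods as an open question, even when the absolute value is the only source of nonsmoothness. Lee, Park, and Aiken~\cite[Section~3.3]{LPA23} describe the existence of a deterministic \emph{cheap subgradient principle} as a long-standing question, and establish one for a particular class of networks.

We give a negative answer for general networks. It is unconditional for algorithms that work by forward and backward passes. For algorithms with full access to the weights, it holds unless $\omega=2$, subject in the case of pure $\ReLU$ networks to a subexponential bound on the degree of the intermediate results.

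\subsection{Related work}

The deterministic methods rest on lexicographic differentiation~\cite{Nesterov05,KB15} or piecewise linearization~\cite{Griewank13}. They break ties by propagating as many directions as there are variables. Kakade and Lee~\cite{KL18} show that one random direction is enough. Their cost model is a version of the Blum--Shub--Smale model, in which an arithmetic operation or a comparison of real numbers has unit cost. We work in the same setting.

One can also obtain a cheap deterministic algorithm by changing the problem. Backpropagation always returns an element of a conservative field~\cite{BP21,BBPP23}, which may be larger than the Clarke subdifferential. It returns a Clarke subgradient if one differentiates with respect to all the parameters of a network in which each neuron has its own bias~\cite{LPA23}. This does not cover derivatives with respect to the input of a network, or with respect to parameters that precede frozen layers.

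The closest negative results are those of Bolte et al.~\cite{BBPP23}. They relate the computation of many directional derivatives to matrix multiplication, and they prove that finding two distinct Clarke subgradients of a $\ReLU$ network is NP-hard. The first result limits one particular approach, and the second concerns a harder task. Neither bounds the cost of finding a single subgradient by an arbitrary method. The distinction matters, because a Clarke subgradient can sometimes be found without identifying any smooth piece of the function~\cite{KY20}. Jordan et al.~\cite{JKLSZ23} separate deterministic from randomized algorithms for finding stationary points, in a model where subgradients are supplied by an oracle.

Our networks are related to the verification of matrix products, which takes quadratic time with randomization~\cite{Freivalds79}. Lower bounds for deterministic tests in terms of border rank go back to Lickteig~\cite{Lickteig90} and B\"urgisser, Karpinski, and Lickteig~\cite{BKL91}. Section~\ref{subsec:border} proves a local analytic version of such a bound, by a perturbation in the spirit of~\cite{Burgisser04}. However, a subgradient of our networks does not reveal whether a matrix product is correct (Remark~\ref{rem:no_reduction}). The main new step is to show that the \emph{tests performed by the algorithm} must verify a matrix product nonetheless.

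\subsection{Contributions}

The results concern the task of returning an arbitrary element of the Clarke subdifferential.

\begin{description}
\item[$\boldsymbol{\ReLU}$ networks:] For all $n$ and $D$, there is an architecture of size $O(n^2\log D)$ on which every algebraic algorithm of degree at most $D$ needs $n^\omega/12-n$ operations (Theorem~\ref{thm:main}). Hence, an algorithm of subexponential degree needs time $T^{\omega/2-o(1)}$ on programs of size $T$ (Corollary~\ref{cor:exponent}).

\item[Networks with $\boldsymbol{\ell_p}$ pooling:] For irrational $p>1$, there is an architecture of size $O(n^2)$, with a bounded number of layers, on which the same lower bound holds with no assumption on the degree (Theorem~\ref{thm:main}). For both architectures, the exponent $\omega$ is optimal (Proposition~\ref{prop:upper}).

\item[Forward and backward passes:] If a linear layer with $n$ inputs is accessed through matrix--vector products, then $n$ products are necessary and sufficient (Theorem~\ref{thm:passes}). This remains true if the algorithm is allowed a constant error and may choose the point at which it differentiates.
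\end{description}

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the model of computation and collects the facts that we use. The networks are defined in Section~\ref{sec:networks}, together with the upper bounds. Section~\ref{sec:lower} proves the lower bound on the number of operations, and Section~\ref{sec:passes} the lower bound on the number of passes. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $y^+$ for $\ReLU(y)=\max(y,0)$. Measure always means Lebesgue measure.

\subsection{Clarke Subdifferential}

For a Lipschitz function $f:\R^n\to\R$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of $\nabla f(x_j)$, where $x_j\to x$ through points of differentiability. If $f(x)=\langle q,x\rangle$ for all $x$, then $\partial f(x)=\{q\}$, however $f$ is programmed. If $f$ is positively homogeneous, then $\nabla f$ is constant along rays, and so $\nabla f(v)\in\partial f(0)$ whenever $\nabla f(v)$ exists.

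\subsection{Computation Trees}

A $\ReLU$ program of size $T$ is a sequence of $T$ additions, multiplications, and applications of $\ReLU$. Once the graph of the program is fixed, a deterministic algorithm for differentiating it unfolds into a tree whose input is the vector of weights.

\begin{definition}[Computation Tree]
A computation tree is a countable rooted tree. The values available at a node are the input coordinates, real constants, and the values computed at its ancestors. An inner node either computes a new value from two available values, or branches three ways on the sign of an available value. A leaf outputs a list of available values. Every input must reach a leaf without meeting an undefined operation. The cost of an input is the number of inner nodes on its path.

The tree is \emph{algebraic} if its operations are $+,-,\times,\div$. It is \emph{analytic} if each operation is a real-analytic function on an open subset of $\R^2$.
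\end{definition}

Every algebraic tree is analytic. Analytic trees may also use roots, powers, exponentials, and logarithms. We impose no uniformity, so a tree may contain arbitrary advice about the architecture.

\subsection{Tensor Rank}

The rank of a trilinear form is the least number of products of three linear forms whose sum it is. Its border rank is the least $\rho$ such that it is a limit of forms of rank at most $\rho$. The exponent $\omega$ is the infimum of the $\gamma$ for which $n\times n$ matrices can be multiplied with $O(n^\gamma)$ arithmetic operations. It is the same over $\R$ and $\C$.

\begin{theorem}[{Bini~\cite{Bini80}; see \cite[Chapters~15 and~20]{BCS97}}]
\label{thm:bini}
The trilinear form $(X,Y,Z)\mapsto\langle XY,Z\rangle$ on $n\times n$ matrices has border rank at least $n^\omega$.
\end{theorem}

\subsection{Definable Sets}

By \emph{definable} we mean definable in the o-minimal structure $\R_{\mathrm{an}}$, that is, by a first-order formula involving polynomials and restrictions of analytic functions to compact boxes. We use the following standard facts~\cite{BCR98,DM96}.

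\begin{enumerate}[label=(F\arabic*)]
\item\label{F:cell} Definable sets admit cell decompositions. A definable set is Borel, and has positive measure only if it has non-empty interior. A definable function on an open set is $C^3$ outside a relatively closed definable null set.
\item\label{F:choice} A definable (semialgebraic) family of non-empty sets has a definable (semialgebraic) selection.
\item\label{F:puiseux} A semialgebraic function on $(0,1)$ has a convergent Puiseux expansion at $0$. The Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.
\item\label{F:loj} (\L ojasiewicz) If $g$ and $H$ are continuous definable functions on a closed ball, and $g$ vanishes wherever $H$ does, then $|g|^h\le c|H|$ for some integer $h\ge1$ and some $c>0$.
\item\label{F:tarski} (Tarski) A non-empty set defined by a first-order formula of ordered fields, with parameters in a subfield $K\subseteq\R$, contains a point whose coordinates are algebraic over $K$.
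\end{enumerate}

For definable families, pointwise convergence implies convergence of derivatives on some open set:

\begin{lemma}
\label{lem:tame}
Assume that $U\subseteq\R^N$ is an open box, $\mathcal N\subseteq U\times(0,1)$ is a definable null set, and $z:U\times(0,1)\to\R^{N'}$ is definable. Assume that $z(\cdot,\eps)$ converges pointwise to a polynomial map $Q$ as $\eps\to0$. Then, there are an open box $U'\subseteq U$ and $\eps_0>0$ such that $U'\times(0,\eps_0)$ avoids $\mathcal N$, the map $z$ is $C^2$ on this set, and $z(\cdot,\eps)\to Q$ uniformly on $U'$ together with its first and second derivatives.
\end{lemma}

\begin{proof}
In any finite definable partition of $U\times(0,1)$, one part contains a set $U'\times(0,\eps_0)$. To see this, take a compatible cell decomposition, an open cell of $U$, and the band immediately above $\eps=0$ over that cell. The upper boundary of the band has a positive minimum over any closed box in the cell.

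By this observation and~\ref{F:cell}, we may assume that $U'\times(0,\eps_0)$ avoids $\mathcal N$ and that $z$ is $C^3$ there. Let $g$ range over the coordinates of $z$ and their derivatives of order at most two in the first argument. Applying the observation again, we may assume that each $\partial g/\partial\eps$ has constant sign. Thus, $g(\cdot,\eps)$ converges monotonically to a definable function with values in $[-\infty,\infty]$. After shrinking $U'$, each limit is either finite and continuous, or identically $+\infty$ or $-\infty$, and by Dini's theorem the convergence is uniform. By the mean value theorem, a derivative of a uniformly bounded family cannot tend uniformly to $\pm\infty$. By induction on the order, all the limits are therefore finite, and hence they are the corresponding derivatives of $Q$.
\end{proof}

\section{The Networks}
\label{sec:networks}

By a \emph{unit} we mean a Lipschitz function $\varphi:\R^2\to\R$ such that $\varphi(cy,cz)=c\,\varphi(y,z)$ for every real $c$, including negative $c$. Its \emph{profile} is $\psi(\lambda):=\varphi(1,\lambda)$. Every positively homogeneous Lipschitz function $\chi$ gives rise to the unit
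\begin{equation}
\label{eq:odd}
\varphi(y,z):=\chi\big(y^+,z^+\big)-\chi\big((-y)^+,(-z)^+\big),
\end{equation}
whose profile on $[0,1]$ is $\chi(1,\lambda)$. We use two instances of~\eqref{eq:odd}.

\begin{itemize}
\item The \emph{pooling unit} is obtained from $\chi(y,z)=(|y|^p+|z|^p)^{1/p}$, where $p>1$ is a fixed irrational number. Its profile is $(1+\lambda^p)^{1/p}$.

\item The \emph{$\ReLU$ unit of depth $k$} is obtained from
\[
\chi(y,z)=z-\sum_{l=1}^k4^{-l}z_l,\qquad z_0=z,\qquad z_l=2z_{l-1}-2\ReLU(2z_{l-1}-y).
\]
For $y=1$, this is Yarotsky's approximation of the square~\cite[proof of Proposition~2]{Yarotsky17}. With $M:=2^k$, the profile is the piecewise linear interpolant of $\lambda^2$ at the points $j/M$. Thus, for $0\le j<M$ and $\lambda\in[j/M,(j+1)/M]$:
\begin{equation}
\label{eq:pieces}
\psi(\lambda)=\alpha_j\lambda+\beta_j,\qquad \alpha_j=\frac{2j+1}{M},\qquad\beta_j=-\frac{j(j+1)}{M^2}.
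\end{equation}
The $M$ points $(\alpha_j,\beta_j)\in\Q^2$ are distinct and lie on a parabola. Hence, no three are collinear.
\end{itemize}

\begin{definition}[The Network $f_\theta$]
Fix a unit $\varphi$. For weights $\theta=(A,B,C)$, with $A,C\in\R^{2n\times n}$ and $B\in\R^{n\times n}$, we define $f_\theta:\R^n\to\R$ by
\[
y=A(Bx)-Cx,\qquad f_\theta(x)=\sum_{i=1}^n\varphi(y_i,y_{n+i}).
\]
A computation tree is \emph{correct} if, on every input $\theta$, it outputs an element of $\partial f_\theta(0)$. An algebraic tree has \emph{degree at most $D$} if each value that it tests or outputs, written as a rational function of $\theta$ in lowest terms, has a numerator of degree at most $D$ in the entries of $C$.
\end{definition}

The network consists of two linear layers with a skip connection, followed by $n$ units. Its size is $\Theta(n^2)$ with pooling units, and $\Theta(n^2+nk)$ with $\ReLU$ units of depth $k$. The degree of a tree places no restriction on its constants, or on its use of $A$ and $B$.

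The function $f_\theta$ depends only on $E:=AB-C$. It is linear for a large set of matrices $E$. For $\lambda\in(0,1)^n$ and a matrix $R\in\R^{n\times n}$ with rows $r_1,\ldots,r_n$, we define:
\[
\iota_\lambda(R):=\begin{bmatrix}R\\ \diag(\lambda)R\end{bmatrix},\qquad q_\lambda(R):=\sum_{i=1}^n\psi(\lambda_i)\,r_i .
\]

\begin{lemma}
\label{lem:linear}
If $AB-C=\iota_\lambda(R)$, then $\partial f_\theta(0)=\{q_\lambda(R)\}$.
\end{lemma}

\begin{proof}
We have $f_\theta(x)=\sum_i\varphi(\langle r_i,x\rangle,\lambda_i\langle r_i,x\rangle)=\sum_i\psi(\lambda_i)\langle r_i,x\rangle$ for all $x$.
\end{proof}

The known methods specialize to these networks as follows.

\begin{proposition}[\textbf{Upper Bounds}]
\label{prop:upper}
For either unit, let $T$ be the size of the network.
\begin{enumerate}[label=(\roman*)]
\item For every $\theta$ and almost every $v$, backpropagation at $v$ returns an element of $\partial f_\theta(0)$, at cost $O(T)$.
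\item For every $\gamma>\omega$, there is a correct analytic tree of cost $O(n^\gamma+T)$. For $\ReLU$ units, it is algebraic and has degree at most two.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Once the states of the preceding $\ReLU$s are fixed, the argument of a $\ReLU$ is one of finitely many linear forms in $x$. Almost every $v$ avoids the kernels of those forms which are non-zero. By induction, each argument is then either non-zero at $v$, or zero in a neighborhood of $v$. The same holds for the vector argument of each $\ell_p$ norm. Hence, backpropagation returns $\nabla f_\theta(v)\in\partial f_\theta(0)$.

(ii) Compute $E$ by fast matrix multiplication, and let $E_i$ consist of its rows $i$ and $n+i$. In $O(n)$ steps, find the first non-zero column $e_i$ of $E_i$, and the first column $e_i'$ which is not a multiple of $e_i$, taking the zero vector if there is none. Let $v_\eps:=(1,\eps,\ldots,\eps^{n-1})$. For a linear form $\ell$ on $\R^2$ and small $\eps>0$, the sign of $\ell(E_iv_\eps)$ is that of the first non-zero number among $\ell(e_i),\ell(e_i')$. If both vanish, then $\ell\circ E_i=0$. Thus, the state of each $\ReLU$ near $v_\eps$ is found in $O(1)$ steps. For $\ReLU$ units, the states determine $\nabla f_\theta(v_\eps)$. A pooling unit is either linear in $x$ near $v_\eps$, or equal to plus or minus the $\ell_p$ norm of $E_ix$. In the latter case, the gradient of the norm tends to its value at $e_i$ as $\eps\to0$. In both cases we obtain $\lim_{\eps\to0}\nabla f_\theta(v_\eps)\in\partial f_\theta(0)$ in $O(T)$ further steps.
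\end{proof}

\begin{remark}
\label{rem:no_reduction}
A correct output need not reveal whether $E=0$. For a standard Gaussian vector $v$, the vector $\mathbb E\,\nabla f_\theta(v)=\mathbb E\,[f_\theta(v)v]$ belongs to $\partial f_\theta(0)$. It is a continuous odd function of $E$. By the Borsuk--Ulam theorem, it vanishes at a non-zero point of every space of matrices $E$ of dimension greater than $n$.
\end{remark}

\section{Lower Bounds for Computation Trees}
\label{sec:lower}

We follow the path that a correct tree takes on a typical input with $AB=C$. Its output is zero. By Lemma~\ref{lem:linear}, the equations verified along this path must force $q_\lambda(R)=0$ when $E=\iota_\lambda(R)$. The equations are the same for all $\lambda$, and $q_\lambda$ depends on $\lambda$ in a way which is too complicated for them to follow. We deduce that, for many $\lambda$, they force $R=0$. For such a $\lambda$, the path verifies a product of $n\times n$ matrices, and this can be converted into a bound on border rank.

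\subsection{The Typical Path}

For $a=(A,B)$, we write $\theta(a,E):=(A,B,AB-E)$.

\begin{lemma}
\label{lem:path}
Assume that an analytic tree is correct. For almost every $a_0$, there are an open box $\mathcal U\ni a_0$, a rational number $\eta>0$, and values $F_1,\ldots,F_l$ on the path of $\theta(a_0,0)$, each of which is tested or output, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item All values on the path are analytic near the set $\{\theta(a,E)\mid a\in\overline{\mathcal U},\ \norm E\le2\eta\}$.
\item Each $F_j$ vanishes at $\theta(a,0)$ for all $a\in\mathcal U$.
\item If $a\in\mathcal U$, $\norm E\le2\eta$, and every $F_j$ vanishes at $\theta=\theta(a,E)$, then $0\in\partial f_\theta(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operations on the path to a given leaf are defined on an open set of inputs, and each value $F$ on the path is analytic there. The set of points at which the analytic function $a\mapsto F(\theta(a,0))$ vanishes, without vanishing in a neighborhood, is null. Take $a_0$ outside these countably many null sets.

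Let the $F_j$ be the tested values which vanish at $\theta(a_0,0)$, together with the $n$ outputs. The outputs vanish there as well, since the network computes the zero function. By the choice of $a_0$, properties (i) and (ii) hold if $\mathcal U$ and $\eta$ are small. We may also assume that the other tested values keep their signs on the set in (i). An input as in (iii) then follows the same path, and the tree outputs zero.
\end{proof}

For the rest of this section, we fix a correct tree and the data of Lemma~\ref{lem:path}. We define:
\[
G:=\sum_{j=1}^lF_j^2,\qquad H_{a,\lambda}(R):=G\big(\theta(a,\iota_\lambda(R))\big).
\]
Let $a\in\mathcal U$ and $\lambda\in(0,1)^n$. Then $H_{a,\lambda}(0)=0$. Since $\norm{\iota_\lambda(R)}\le2\norm R$, Lemmas~\ref{lem:linear} and~\ref{lem:path} give:
\begin{equation}
\label{eq:key}
\norm R\le\eta\ \text{ and }\ H_{a,\lambda}(R)=0\quad\Longrightarrow\quad q_\lambda(R)=0.
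\end{equation}

\begin{definition}
The pair $(a,\lambda)$ is \emph{isolating} if $R=0$ is an isolated zero of $H_{a,\lambda}$.
\end{definition}

\subsection{Isolation for Pooling Units}

For pooling units, the obstacle to following $q_\lambda$ is transcendence.

\begin{proposition}
\label{prop:iso_pool}
Assume that $\varphi$ is the pooling unit and $a\in\mathcal U$. Then, $(a,\lambda)$ is isolating for almost every $\lambda\in(0,1)^n$.
\end{proposition}

\begin{proof}
Let $K_0$ be the countable field generated by the Taylor coefficients of $E\mapsto G(\theta(a,E))$ at $E=0$. The graph of $\psi$ over $(0,1)$ lies on no algebraic curve. Otherwise, $\psi$ would be semialgebraic near $0$, and the asymptotic relation $\psi(\lambda)-1\sim\lambda^p/p$ would contradict~\ref{F:puiseux}. A product of Zariski dense sets is Zariski dense. Hence, every non-zero polynomial in $\lambda_1,\psi(\lambda_1),\ldots,\lambda_n,\psi(\lambda_n)$ is a non-zero analytic function on $(0,1)^n$, and has a null zero set. It follows that, for almost every $\lambda$, these $2n$ numbers are algebraically independent over $K_0$.

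Fix such a $\lambda$, and let $K:=K_0(\lambda)$ and $H:=H_{a,\lambda}$. The Taylor coefficients of $H$ at $0$ belong to $K$. By~\eqref{eq:key} and~\ref{F:loj}, we have $\norm{q_\lambda(R)}^h\le cH(R)$ for $\norm R\le\eta$. Let $\widetilde H$ be the Taylor polynomial of $H$ of degree $2h$, so that $H-\widetilde H=O(\norm R^{2h+1})$, and define:
\[
\Sigma:=\{R\neq0\mid\widetilde H(R)\le\norm R^{2h}\}.
\]
Near the origin, $\Sigma$ contains every non-zero zero of $H$. Furthermore, for $R\in\Sigma$ near the origin, we have $H(R)\le2\norm R^{2h}$, and hence $\norm{q_\lambda(R)}=O(\norm R^2)$.

Suppose that $(a,\lambda)$ is not isolating. Then, the set $\Gamma$ of limit points of $R/\norm R$, as $R\to0$ in $\Sigma$, is non-empty, and the linear map $q_\lambda$ vanishes on $\Gamma$. The set $\Gamma$ is defined by a formula of ordered fields with parameters in $K$. By~\ref{F:tarski}, it contains a matrix $R$ whose entries are algebraic over $K$. The numbers $\psi(\lambda_i)$ are linearly independent over the algebraic closure of $K$. Therefore, $\sum_i\psi(\lambda_i)r_i=0$ forces $R=0$, which contradicts $\norm R=1$.
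\end{proof}

\subsection{Isolation for \texorpdfstring{$\boldsymbol{\ReLU}$}{ReLU} Units}

For $\ReLU$ units, we replace transcendence with counting. The first lemma supplies a short list of algebraic functions of $\lambda$ which find a real solution whenever there is one. The deformation in its proof is standard in real algebraic geometry~\cite{BPR06}. What we need in addition is that the list does not depend on the ordering of the field. We write $\Kbar$ for an algebraic closure of $K$, and $P^\sigma$ for the result of applying an embedding $\sigma$ to the coefficients of $P$.

\begin{lemma}
\label{lem:sample}
Assume that $K$ is a field of characteristic zero, and that $P\in K[z_1,\ldots,z_N]$ has degree at most $2D$. There is a set $\mathcal P\subseteq\Kbar^N$, with $|\mathcal P|\le(2D+1)^N$, which has the following property. If $\sigma:\Kbar\to\C$ is an embedding with $\sigma(K)\subseteq\R$, and $P^\sigma$ is non-negative on $\R^N$ and has a real zero, then $\sigma(\zeta)$ is a real zero of $P^\sigma$ for some $\zeta\in\mathcal P$.
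\end{lemma}

\begin{proof}
Let $\eps$ be an indeterminate, and consider the system
\begin{equation}
\label{eq:critical}
(2D+2)\,\eps\,z_j^{2D+1}+\frac{\partial P}{\partial z_j}(z)=0\qquad(1\le j\le N).
\end{equation}
The partial derivatives have degree less than $2D+1$. Hence, the quotient of $K(\eps)[z]$ by these equations is spanned by the monomials whose exponents are all at most $2D$. In any extension of $K(\eps)$, the system therefore has at most $(2D+1)^N$ solutions, and their coordinates are algebraic over $K(\eps)$. Let $L$ be the field of Puiseux series in $\eps$ over $\Kbar$, and let $\mathcal P$ be the set of constant terms of the solutions in $L^N$.

Let $\sigma$ be as in the statement, and let $z^*$ be a real zero of $P^\sigma$. For real $\eps>0$, choose a global minimizer $z(\eps)$ of $P^\sigma(z)+\eps\sum_jz_j^{2D+2}$, semialgebraically in $\eps$. Then:
\[
P^\sigma(z(\eps))+\eps\sum_jz_j(\eps)^{2D+2}\le\eps\sum_j(z_j^*)^{2D+2}.
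\]
Thus, $z(\eps)$ is bounded and $P^\sigma(z(\eps))\to0$. The constant term of the Puiseux expansion of $z(\eps)$ is therefore a real zero of $P^\sigma$. The expansion solves~\eqref{eq:critical} with $P^\sigma$ in place of $P$, so its coordinates are algebraic over $\sigma(K)(\eps)$. Extend $\sigma$ to $L$ coefficientwise. Since $\sigma(L)$ is algebraically closed, the expansion is the image under $\sigma$ of a solution in $L^N$. Its constant term belongs to $\sigma(\mathcal P)$.
\end{proof}

The second lemma shows that one algebraic function is compatible with only a small fraction of the linear pieces in~\eqref{eq:pieces}.

\begin{lemma}
\label{lem:count}
Assume that $\Lambda_1,\ldots,\Lambda_m\in\Kbar$ are algebraically independent over $\Q$, and that $r_1,\ldots,r_m\in\Kbar^n$ are non-zero. Then, at most $2^mM^{m/2}$ tuples $(j_1,\ldots,j_m)\in\{0,\ldots,M-1\}^m$ satisfy
\begin{equation}
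\label{eq:relation}
\sum_{i=1}^m(\alpha_{j_i}\Lambda_i+\beta_{j_i})\,r_i=0.
\end{equation}
\end{lemma}

\begin{proof}
Choose a $\Kbar$-linear form $\ell$ with $\ell(r_i)\ne0$ for all $i$. Let $b_0,\ldots,b_h$ be a basis of the $\Q$-span of the $2m$ elements $\ell(r_i)$ and $\Lambda_i\ell(r_i)$. Each $\Lambda_i$ is a quotient of two elements of this span, so it lies in $\Q(b_1/b_0,\ldots,b_h/b_0)$. Comparing transcendence degrees gives $h\ge m$. Hence, the $\Q$-linear map
\[
(\Q^2)^m\to\Kbar^n,\qquad(u_i,v_i)_{i\le m}\mapsto\sum_i(u_i\Lambda_i+v_i)\,r_i,
\]
has rank at least $m+1$, and its kernel $V$ has dimension at most $m-1$.

Let $d_i$ be the dimension of the projection of $V$ onto the first $i$ pairs, with $d_0=0$. Given the first $i-1$ pairs of an element of $V$, its $i$-th pair ranges over an affine space of dimension $d_i-d_{i-1}$. If this dimension is at most one, the space contains at most two of the points $(\alpha_j,\beta_j)$. The dimension equals two for at most $m/2$ indices $i$, and for each of these there are at most $M$ choices.
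\end{proof}

\begin{proposition}
\label{prop:iso_relu}
Assume that the tree is algebraic, of degree at most $D$ with $D\ge4$, and that $\varphi$ is the $\ReLU$ unit of depth
\begin{equation}
\label{eq:depth}
k\ge4(n+1)\log_2(2D+1).
\end{equation}
Then, for every $a\in\mathcal U$, the set of $\lambda\in(0,1)^n$ for which $(a,\lambda)$ is isolating has measure at least $1/2$.
\end{proposition}

\begin{proof}
Let $P_0(E)$ be the sum of the squares of the numerators of the $F_j$, evaluated at $\theta(a,E)$. It is a non-negative polynomial in $E$ of degree at most $2D$. The reduced denominators do not vanish where the operations of the path are defined. Hence, for $\norm E\le2\eta$, it has the same zeros as $G(\theta(a,E))$. Let $K_0$ be the field generated by its coefficients, and let $K:=K_0(\Lambda_1,\ldots,\Lambda_n)$, where the $\Lambda_i$ are indeterminates. Almost every $\lambda$ has coordinates which are algebraically independent over $K_0$. We consider only such $\lambda$. For each of them, the assignment $\Lambda\mapsto\lambda$ extends to an embedding $\sigma_\lambda:\Kbar\to\C$ over $K_0$, with $\sigma_\lambda(K)\subseteq\R$.

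Fix a set $I\subseteq\{1,\ldots,n\}$ of size $m\ge1$. Call $\lambda$ \emph{$I$-bad} if $H_{a,\lambda}$ has a zero $R$, with $\norm R<\eta$, whose non-zero rows are exactly those indexed by $I$. Let $R$ now be the matrix whose rows $r_i$ consist of variables for $i\in I$, and vanish for $i\notin I$. With further variables $y_0$ and $(y_i)_{i\in I}$, we define:
\[
P:=P_0(\iota_\Lambda(R))+\sum_{i\in I}\big(y_i\norm{r_i}^2-1\big)^2+\big(y_0^2(\eta^2-\norm R^2)-1\big)^2 .
\]
Here, squared norms are sums of squares of variables. The polynomial $P$ has coefficients in $K$, degree at most $2D$, and $mn+m+1\le m(n+2)$ variables. Moreover, $P^{\sigma_\lambda}$ is non-negative, and it has a real zero if and only if $\lambda$ is $I$-bad. Let $\mathcal P$ be the set given by Lemma~\ref{lem:sample}. It does not depend on $\lambda$.

Assume that $\lambda$ is $I$-bad, and let $j_i:=\lfloor M\lambda_i\rfloor$. For some $\zeta\in\mathcal P$, the point $\sigma_\lambda(\zeta)$ is a real zero of $P^{\sigma_\lambda}$. The rows $r_i\in\Kbar^n$ of $\zeta$, for $i\in I$, are then non-zero. By~\eqref{eq:key} and~\eqref{eq:pieces}:
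\[
\sum_{i\in I}(\alpha_{j_i}\lambda_i+\beta_{j_i})\,\sigma_\lambda(r_i)=0.
\]
As $\sigma_\lambda$ is injective, relation~\eqref{eq:relation} holds in $\Kbar^n$, with the sum taken over $I$. By Lemma~\ref{lem:count}, the tuple $(j_i)_{i\in I}$ takes at most $|\mathcal P|\,2^mM^{m/2}$ values as $\lambda$ ranges over the $I$-bad points. Each tuple corresponds to a subset of $(0,1)^n$ of measure $M^{-m}$. Hence, the $I$-bad points have measure at most $\kappa^m$, where
\[
\kappa:=2(2D+1)^{n+2}M^{-1/2}.
\]
By~\eqref{eq:depth}, we have $M^{1/2}\ge(2D+1)^{2n+2}$, so $\kappa\le2\cdot9^{-n}\le1/(4n)$. If $(a,\lambda)$ is not isolating, then $\lambda$ is $I$-bad for some non-empty $I$. The measure of such $\lambda$ is at most $(1+\kappa)^n-1\le e^{1/4}-1<1/2$.
\end{proof}

\subsection{From Isolation to Border Rank}
\label{subsec:border}

The length of a computation controls the rank of its third derivative.

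\begin{lemma}
\label{lem:rank}
Assume that a function is computed from its inputs and constants by $s$ binary analytic operations and any number of linear operations. Then, at every point where these operations are defined, its third derivative has rank at most $12s$.
\end{lemma}

\begin{proof}
Fix the point. For an operation $z=g(z_1,z_2)$, write $g_i,g_{ij},g_{ijl}$ for the partial derivatives of $g$. The chain rule gives:
\begin{align*}
D^2z[u,v]&=\sum_ig_iD^2z_i[u,v]+\sum_{i,j}g_{ij}Dz_i[u]Dz_j[v],\\
D^3z[u,v,w]&=\sum_ig_iD^3z_i[u,v,w]+\sum_{i,j,l}g_{ijl}Dz_i[u]Dz_j[v]Dz_l[w]\\
&\quad+\sum_{i,j}g_{ij}\big(D^2z_i[u,v]Dz_j[w]+D^2z_i[u,w]Dz_j[v]+D^2z_i[v,w]Dz_j[u]\big).
\end{align*}
Let $\mathcal B$ be the set of at most $4s$ bilinear forms $Dz_i\otimes Dz_j$ which arise from the $s$ operations. By induction, the second derivative of every value lies in the span of $\mathcal B$, and its third derivative has the form
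\[
\sum_{b\in\mathcal B}\big(b[u,v]\,\ell_b(w)+b[u,w]\,\ell_b'(v)+b[v,w]\,\ell_b''(u)\big),
\]
for some linear forms $\ell_b,\ell_b',\ell_b''$. This is a sum of at most $12s$ products of linear forms.
\end{proof}

The function $G$ may vanish to a very high order, in which case its third derivative on the zero set carries no information. We therefore work at nearby non-degenerate critical points.

\begin{lemma}
\label{lem:extract}
Assume that $Q:\R^N\to\R^{N'}$ is a homogeneous quadratic map. Assume that, in a neighborhood of the origin, $H(\xi,z)$ is analytic and non-negative, vanishes exactly when $z=Q(\xi)$, and has a third derivative of rank at most $\rho$. Then, the form $(u,v,w)\mapsto\langle D^2Q[u,v],w\rangle$ has border rank at most $\rho$.
\end{lemma}

\begin{proof}
Choose a closed ball $\mathbb B$ around $z=0$ and an open box $U$ around $\xi=0$, such that $\overline U\times\mathbb B$ lies in the given neighborhood and $Q(\overline U)$ lies in the interior of $\mathbb B$. For $c\in\R^{N'}$, let $\mathcal N_c$ be the definable set of pairs $(\xi,\eps)\in U\times(0,1)$ for which $\eps c$ is a critical value of the map $z\mapsto\nabla_zH(\xi,z)$ on the interior of $\mathbb B$. By Sard's theorem, a fixed pair belongs to $\mathcal N_c$ only for a null set of $c$. By Fubini's theorem, we may fix $c$ such that $\mathcal N_c$ is null.

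Using~\ref{F:choice}, choose a minimizer $z(\xi,\eps)$ of $H(\xi,z)-\eps\langle c,z\rangle$ over $\mathbb B$, definably in $(\xi,\eps)$. As $Q(\xi)$ is the only minimizer of $H(\xi,\cdot)$ on this compact set, we have $z(\xi,\eps)\to Q(\xi)$ as $\eps\to0$. Let $U'$ be the box given by Lemma~\ref{lem:tame}. For small $\eps$ and all $\xi\in U'$, the minimizer is an interior point. Hence:
\[
\nabla_zH(\xi,z(\xi,\eps))=\eps c,
\]
and the symmetric matrix $S:=\nabla_z^2H(\xi,z(\xi,\eps))$ is invertible. Let $Ju:=(u,D_\xi z[u])$. Differentiating the equation twice with respect to $\xi$, we obtain:
\[
\langle D^2_\xi z[u,v],w\rangle=-D^3H\big[Ju,\,Jv,\,(0,S^{-1}w)\big].
\]
The right-hand side has rank at most $\rho$. For fixed $\xi\in U'$, the left-hand side tends to $\langle D^2Q[u,v],w\rangle$ as $\eps\to0$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[\textbf{Lower Bound}]
\label{thm:main}
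Assume that a tree is correct for the networks $f_\theta$ with $n$ inputs, and that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item the units are pooling units, and the tree is analytic;
\item the tree is algebraic, of degree at most $D$ with $D\ge4$, and the units are $\ReLU$ units of depth $k\ge4(n+1)\log_2(2D+1)$.
\end{enumerate}
Then, for almost every $(A,B)$, the cost of the input $(A,B,AB)$ is at least $n^\omega/12-n$.
\end{theorem}

\begin{proof}
Let $a_0$ be as in Lemma~\ref{lem:path}, and let $t$ be the cost of $\theta(a_0,0)$. The function $G$ is computed by the operations of the path, at most one squaring for each test or output, and a sum. By Lemma~\ref{lem:rank}, its third derivative has rank at most $12(t+n)$.

For each integer $j\ge1$, consider the definable set
\[
\mathcal S_j:=\{(a,\lambda)\in\mathcal U\times(0,1)^n\mid H_{a,\lambda}(R)\ne0\text{ whenever }0<\norm R\le\eta/j\}.
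\]
The union of these sets is the set of isolating pairs. It has positive measure, by Proposition~\ref{prop:iso_pool} or Proposition~\ref{prop:iso_relu}. By~\ref{F:cell}, some $\mathcal S_j$ has an interior point $((A_1,B_1),\lambda)$. For $X,Y,Z\in\R^{n\times n}$, we make the \emph{affine} substitution
\[
A=A_1+\iota_\lambda(X),\qquad B=B_1+Y,\qquad C=A_1B_1+\iota_\lambda(X)B_1+A_1Y+\iota_\lambda(Z).
\]
It satisfies $AB-C=\iota_\lambda(XY-Z)$. Therefore:
\[
H(X,Y,Z):=G(A,B,C)=H_{(A,B),\lambda}(XY-Z).
\]
Near the origin, we have $((A,B),\lambda)\in\mathcal S_j$ and $\norm{XY-Z}\le\eta/j$. Hence, $H$ is non-negative and vanishes exactly when $Z=XY$. An affine substitution does not increase the rank of the third derivative. We may thus apply Lemma~\ref{lem:extract} with $Q(X,Y)=XY$ and $\rho=12(t+n)$. Restricting the resulting form to $u=(X,0)$ and $v=(0,Y)$ gives the form of Theorem~\ref{thm:bini}. It follows that $n^\omega\le12(t+n)$.
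\end{proof}

\begin{corollary}
\label{cor:exponent}
Assume that a deterministic algorithm computes a Clarke subgradient of every program of size $T$, with real weights, in $O(T^\gamma)$ steps.
\begin{enumerate}[label=(\roman*)]
\item If the programs may contain $\ReLU$ and an $\ell_p$ norm with irrational $p>1$, and the steps are sign tests and binary analytic operations, then $\gamma\ge\omega/2$.
\item If the programs are $\ReLU$ programs, the steps are sign tests and arithmetic operations, and the intermediate results have degree $2^{O(T^\beta)}$ in the weights, where $0\le\beta<1$, then $\gamma\ge(1-\beta)\,\omega/2$. In particular, degree $2^{T^{o(1)}}$ implies $\gamma\ge\omega/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the pooling networks have size $T=\Theta(n^2)$. For (ii), take $k=\lceil c\,n^{(1+\beta)/(1-\beta)}\rceil$. Then $T=\Theta(nk)$, and the right-hand side of~\eqref{eq:depth} is $O(n(nk)^\beta)$. This is at most $k$ if the constant $c$ is large enough. Theorem~\ref{thm:main} gives $T^\gamma=\Omega(n^\omega)$, with $T=\Theta(n^{2/(1-\beta)})$.
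\end{proof}

Thus, a deterministic cheap subgradient principle, for the programs in (i) or with subexponential degree in (ii), would imply $\omega=2$. The degree condition is satisfied by every division-free algorithm of multiplicative depth $T^{o(1)}$, and by every polynomial-time algorithm in Koiran's weak model~\cite{Koiran97}.

\begin{remark}
Theorem~\ref{thm:main} also applies to randomized algorithms which never err. Such an algorithm is a correct tree for every seed. If these trees satisfy the hypotheses of the theorem, and the cost is jointly measurable in the seed and the input, then Fubini's theorem shows that the bound holds almost surely for almost every $(A,B)$. Hence, the null set of bad directions in Proposition~\ref{prop:upper} cannot be recognized at constant overhead by such trees, unless $\omega=2$.
\end{remark}

\section{Lower Bound for Forward and Backward Passes}
\label{sec:passes}

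Systems for automatic differentiation use a linear layer $W$ through products $Wv$ and $W^{\mathsf T}u$. A forward or backward pass, at any point and with any rule for breaking ties, uses a bounded number of these. We now count only these products. The vectors may be chosen adaptively, and all other computation is free.

Let $m:=12n$. For $y=(y_1,\ldots,y_m)\in(\R^3)^m$ and $W\in\R^{3m\times n}$, we define:
\[
h(y):=\frac1{\sqrt m}\sum_{i=1}^m\med(y_i),\qquad g_W(x):=h(Wx),
\]
where $\med$ is the median of three numbers, which is computed by a bounded number of $\ReLU$s. The function $h$ is $1$-Lipschitz, and satisfies $h(cy)=c\,h(y)$ for all real $c$. If $W$ has operator norm at most one, then $g_W$ is $1$-Lipschitz. As in Proposition~\ref{prop:upper}, backpropagation at a random point almost surely finds an element of $\partial g_W(0)$ with two products.

\begin{theorem}[\textbf{Number of Passes}]
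\label{thm:passes}
Assume that, for every $W$ of operator norm at most one, a deterministic algorithm returns a vector within distance $1/5$ of the convex hull of $\bigcup_{x\in\R^n}\partial g_W(x)$. Then, it uses at least $n$ products when $W=0$. Conversely, $n$ products suffice to compute an element of $\partial g_W(0)$ exactly.
\end{theorem}

\begin{proof}
The $n$ products with the standard basis determine $W$, which proves the second claim.

Suppose that the algorithm uses fewer than $n$ products when $W=0$. Choose a unit vector $q\in\R^n$ orthogonal to all the vectors $v$ that it queries. Let $\Pi$ be the orthogonal projection of $\R^{3m}$ onto the span of the vectors $u$ that it queries.

Choose the blocks of $y\in(\R^3)^m$ independently and uniformly among the permutations of $(1,1,-2)$. Then, $h(y)=\sqrt m$ and $\norm y=\sqrt{6m}$. Each block has mean zero, and its covariance matrix has eigenvalues $3,3,0$. Hence, $\mathbb E\norm{\Pi y}^2\le3n=m/4$. Fix an outcome with $\norm{\Pi y}\le\sqrt m/2$, and let $z:=(y-\Pi y)/\sqrt{6m}$. We obtain:
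\[
\norm z\le1,\qquad\Pi z=0,\qquad h(z)\ge\frac{\sqrt m-\sqrt m/2}{\sqrt{6m}}=\frac1{2\sqrt6}>\frac15 .
\]
The matrices $W_\pm:=\pm zq^{\mathsf T}$ have operator norm at most one, and answer every query with zero. The algorithm therefore returns the same vector for both. However, $g_{W_\pm}(x)=\pm h(z)\langle q,x\rangle$ are linear functions whose gradients are more than $2/5$ apart. The output is wrong for at least one of them.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The freedom to return any element of the Clarke subdifferential does not make deterministic differentiation cheap. On the networks of Section~\ref{sec:networks}, and in the models of Theorem~\ref{thm:main}, the deterministic cost is that of matrix multiplication, while the randomized cost is that of one evaluation. When cost is measured in passes, the linear overhead of the lexicographic methods is optimal. In both proofs, correctness is used only for weights at which the network computes a linear function, so the bounds hold for every notion of generalized gradient which gives the usual answer on linear functions.

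Three questions remain open. First, Theorem~\ref{thm:main} is superlinear only if $\omega>2$, and by Proposition~\ref{prop:upper}, a polynomial separation which is independent of $\omega$ would require different networks. Second, for pure $\ReLU$ networks, we have not excluded fast algorithms whose intermediate results have exponential degree in the weights. The degree enters the proof only in Proposition~\ref{prop:iso_relu}, where it bounds the number of algebraic branches. Third, our weights are arbitrary real numbers. For integer matrices, unit-cost arithmetic on very long numbers already verifies products in quadratic time~\cite{KW14}, so the corresponding question for weights of bounded precision should be posed in terms of bit complexity.

\end{document}
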